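# Optimal regimes with unmeasured priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scarce treatments usually go to the individuals whom a provider ranks highest, and the ranking often draws on information that is never recorded. Methods for learning allocation rules either assume this confounding away or require an instrument or a proxy. We show that the resource limit can take the place of these assumptions. Suppose that each cluster treats a fixed number of its top-ranked members, with ties broken by lottery, and that the unmeasured priority group and cluster type jointly take at most $K$ values. If a cluster has at least $10K^2$ treated and $10K^2$ untreated members, then the value of every cluster regime is identified, and so is the optimal regime. This holds at every law in the model, for confounding of any strength and direction, even with a binary outcome and no covariates. Under monotone selection, the exact threshold is $2K-1$ members per arm. Under monotone selection with arbitrarily many groups and no smoothness, the effect of one more treatment unit is identified up to an error of the order of the inverse square root of the smaller arm size. We also derive estimators, and show that the absence of hidden confounding is equivalent to an observable conditional independence.

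## 1. Introduction

Consider an intensive care unit with $\kappa$ free beds and $n>\kappa$ referred patients. A policy-maker would like to know who should be admitted first, and what another bed would achieve. Optimal rules under such constraints were first studied for iid data (Bhattacharya and Dupas, 2012; Luedtke and van der Laan, 2016). Sarvet, Laurendeau and Stensrud (2024) pointed out that patients who compete for beds do not generate iid data. They defined regimes for whole clusters, and identified their values by a g-formula.

However, their results assume no unmeasured confounding, which is hard to defend when treatment is rationed. A physician who must choose between patients uses everything seen at the bedside. With iid data and no further assumptions, the effect of admission can then only be bounded (Manski, 1990).

The usual remedies require additional variables. One can use an instrument (Heckman and Vytlacil, 2005; Brinch et al., 2017), proxies that satisfy a completeness condition (Miao et al., 2018), or the characteristics of competitors in a parametric model (Sørensen, 2007). Work on capacity-constrained programs relies on randomized priorities (de Chaisemartin and Behaghel, 2020; Lee et al., 2026), on instruments (Bengtsson and Engström, 2026), or on recorded scores and choices (Bertanha et al., 2026). Assuming that the confounder is discrete is not enough for point identification from iid data, although it can sharpen the identified set (Jun and Zincenko, 2026). Closest in spirit to our work, Karlsson and Krijthe (2023) detect hidden confounding from dependence between individuals in the same environment, assuming faithfulness and independent causal mechanisms. They do not identify an effect once confounding is found.

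We argue that resource-limited data already contain the missing variation. In a finite cluster, the priority needed to obtain treatment is random, because it depends on who else arrived. This cutoff is never observed. Yet on the quantile scale its distribution is known exactly, and each member of a treatment arm supplies a replicate outcome at the same cutoff. The dependence that rationing creates between outcomes therefore carries information about selection.

Our main result, Theorem 1, shows that this information identifies the value of every cluster regime when the hidden variables are discrete and the cluster is large enough. It requires no covariate, rank condition, monotonicity or genericity. Theorem 2 shows that, under monotone selection, an arm with $r$ members acts like an instrument with $r$ values, which gives an exact threshold for the cluster size. Theorem 3 drops discreteness and shows that large clusters identify the value of additional resources. To our knowledge, these are the first results that identify effects under individual-level hidden confounding from the outcomes of rationed clusters alone.

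The proofs draw on several existing ideas. We use the Markov property of order statistics (David and Nagaraja, 2003), the link between moments and sign changes (Karlin and Studden, 1966), and the link between moments and Wasserstein distance (Kong and Valiant, 2017). We also follow Batenkov (2009) and Batenkov and Binyamini (2013) in studying the moments of a piecewise function through a differential equation. Their bounds generally depend on the coefficients of that equation. Here the coefficients grow with the cluster size, so we need a bound that is free of them.

## 2. Resource limitations with unmeasured priorities

### 2.1 Data structure

A cluster has $n$ individuals and $\kappa$ treatment units, with $0<\kappa<n$. Individual $i$ has covariates $L_i$, which may be absent, a binary treatment $A_i$, potential outcomes $Y_i^0,Y_i^1\in[0,1]$, and the outcome $Y_i=Y_i^{A_i}$. We observe $\mathbf O_n=(L_i,A_i,Y_i)_{i\le n}$.

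*Arm* $a$ consists of the individuals with $A_i=a$. The arm sizes are $n_1=\kappa$ and $n_0=n-\kappa$. All clusters have the same $n$ and $\kappa$, so the supply cannot serve as an instrument.

Each individual also has an unmeasured real priority score $S_i$, and each cluster has an unmeasured type $H$. We maintain two conditions throughout.

- *P1.* **Exchangeable individuals:** Given $H$, the vectors $(S_i,L_i,Y_i^0,Y_i^1)$ are iid.
- *P2.* **Rank-and-treat allocation:** The $\kappa$ individuals with the largest scores are treated. Ties are broken in favor of larger lottery numbers $\delta_i$, which are iid uniform on $[0,1]$ and independent of the variables in P1.

The joint law of $(H,S,L,Y^0,Y^1)$ is unrestricted. In particular, the score may depend directly on the potential outcomes. We say that a quantity is *identified* in a model if it takes the same value at any two laws in the model that induce the same law of $\mathbf O_n$.

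### 2.2 Cluster regimes

Following Sarvet et al. (2024), consider a target cluster with $n^*$ individuals and $\kappa^*$ units, drawn from the same population. A cluster regime $G$ maps the covariates $\mathbf L=(L_1,\dots,L_{n^*})$ and an independent randomizer to an allocation of the units. If $q_i(a\mid\mathbf L)$ is the probability that $G$ assigns $a$ to individual $i$, then the value of $G$ is

$$
\mathbb E[\overline Y^{G}]=\frac1{n^*}\sum_{i=1}^{n^*}\sum_{a=0}^1\mathbb E\big[q_i(a\mid \mathbf L)\,Y_i^a\big]. \tag{1}
$$

We also consider keeping the existing, unrecorded ranking and changing only the supply. Let $V(\kappa')$ be the expected total outcome in a cluster of size $n$ when its $\kappa'$ top-ranked members are treated.

### 2.3 Why iid data models lose the relevant information

Let $U_i$ be the priority quantile of individual $i$, that is,

$$
U_i=\mathbb P(S<s\mid H)+\delta_i\,\mathbb P(S=s\mid H)\quad\text{evaluated at } s=S_i .
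$$

Given $H$, the $U_i$ are iid uniform, and almost surely the $\kappa$ largest are treated. Put $U^0=U$ and $U^1=1-U$, so that arm $a$ holds the $n_a$ smallest values of $U^a$. For a bounded function $f$, define the *selection curve*

$$
\phi^f_{a,H}(t)=\mathbb E\big[f(L,Y^a)\mid H,\ U^a\le t\big],\qquad 0<t\le1 .
$$

Its endpoint $\phi^f_{a,H}(1)=\mathbb E[f(L,Y^a)\mid H]$ is the counterfactual mean that we seek.

The iid approximation to a large cluster fixes the cutoff, so that arm $a$ is $\{U^a\le n_a/n\}$. The data then say nothing about $Y^a$ beyond the cutoff. This is so even with only two priority groups, since the groups could coincide with the arms. A finite cluster behaves differently.

**Lemma 1.** *Let $T_a\sim\mathrm{Beta}(n_a+1,\,n_{1-a})$ be independent of $H$. For every bounded $f$ and every $j\le n_a$,*

$$
\mathbb E\Big[\prod_{i=1}^j f(L_i,Y_i)\,\Big|\,A_1=\dots=A_j=a\Big]=\mathbb E\big[\phi^f_{a,H}(T_a)^j\big].
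$$

The observed law thus gives $n_a$ moments of the selection curve at a random point with a known distribution. All proofs are in Appendix A.

## 3. Identifying estimands under hidden confounding

### 3.1 Structural conditions

Our results use one or both of the following conditions. When $H$ is constant and $f(l,y)=y$, we write $\phi_a$ for the selection curve.

- *P3.* **Finitely many hidden levels:** The pair $(H,S)$ takes at most $K$ values.
- *P4.* **Monotone selection:** $H$ is constant and, for $a=0,1$, the function $s_a\phi_a$ is nondecreasing for a known sign $s_a\in\{-1,1\}$.

### 3.2 Remarks on conditions

Conditions P2 and P3 describe a rank-preserving regime in the sense of Sarvet et al. (2024), applied to discrete features that need not have been recorded. Only the bound $K$ is known. The group sizes, the outcome law in each group, and the way in which both vary between cluster types are arbitrary. The substantive restriction is that treatment within a group is decided as if by lottery.

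Condition P4 is a version of the monotone treatment selection assumption of Manski and Pepper (2000). It holds, for example, if patients with higher priority have lower expected survival under either treatment. It allows a continuous score.

Neither condition is needed to decide whether hidden confounding is present.

**Proposition 1.** *If $n_a\ge2$, then $Y^a\perp\!\!\!\perp(H,U)\mid L$ holds if and only if*

$$
Y_1\perp\!\!\!\perp (L_2,Y_2)\mid L_1,\ A_1=A_2=a .
$$

Sarvet et al. (2024) deduce a conditional iid property of the outcomes from their assumptions. Proposition 1 shows that, under rank-and-treat allocation, this observable property in turn implies no unmeasured confounding.

### 3.3 Identification results

Let $\nu(K)=10K^2-15K+6$.

**Theorem 1.** *Consider the model defined by P1–P3, and suppose that $n_a\ge\nu(K)$.*

1. *The joint law of $(L_i,Y_i^a)_{i\le n^*}$ is identified for every $n^*$.*
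2. *If also $n_{1-a}\ge2K-2$, then the law of $(U,L,Y^a)$ is identified.*

Theorem 1 does not follow from the identifiability of finite mixtures from grouped data (Teicher, 1963; Vandermeulen and Scott, 2019), for two reasons. First, the mixing variable $\phi^f_{a,H}(T_a)$ generally has a continuous component. Second, its law does not say which cutoff produced which value, and we need the value at a cutoff of probability zero.

The proof first shows that $\nu(K)$ moments determine the mixing law. The distribution function of this law is rational on each of finitely many intervals. When these rational functions are continued to infinity, their limits give the distribution function of the counterfactual mean.

**Corollary 1 (Optimal regime).** *Under P1–P3 with $\min(n_0,n_1)\ge\nu(K)$, the value (1) of every cluster regime is identified, as is $V(\kappa')$ for every $\kappa'$. An optimal regime is identified: it treats the $\kappa^*$ individuals with the largest values of $\mathbb E[Y_i^1-Y_i^0\mid\mathbf L]$.*

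When $H$ is constant, the optimal regime ranks by $\mathbb E[Y^1-Y^0\mid L]$, as in Sarvet et al. (2024). In that case, only the levels of the unmeasured confounder need to be counted.

**Corollary 2.** *Suppose that $H$ is constant, that $L$ is discrete, and that $S$ takes at most $K$ values within each stratum of $L$. If $\min(n_0,n_1)\ge\nu(K)$, then the value of every cluster regime, and an optimal regime, are identified.*

For example, if the score is an arbitrary function of $L$ and one unmeasured binary variable, then 16 individuals per arm suffice.

### 3.4 An exact threshold under monotone selection

**Theorem 2.** *Consider two laws that satisfy P4 with the same signs and induce the same law of $\mathbf O_n$. Then their selection curves $\phi_a$ and $\tilde\phi_a$ either coincide, or $\phi_a-\tilde\phi_a$ changes sign at least $n_a$ times.*

An instrument with $r$ values forces two compatible selection curves to agree at $r$ known points. An arm with $r$ members forces them to agree at $r$ unknown points, which for many purposes is equally useful.

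**Corollary 3.** *Suppose that P4 holds.*

1. *In the model that also imposes P3, $\mathbb E[Y^a]$ is identified if and only if $n_a\ge2K-1$.*
2. *In the model where $\mathbb E[Y^a\mid U=u]$ is a polynomial of degree less than $n_a$, this polynomial is identified.*
3. *In the model where $\phi_a$ extends holomorphically, with modulus at most $M$, to a given bounded simply connected neighborhood $\Omega$ of $[0,1]$, the identified set for $\mathbb E[Y^a]$ has diameter at most $2M\rho^{n_a}$. Here $\rho<1$ depends only on $\Omega$.*

Part 2 is the result of Brinch et al. (2017) for discrete instruments, with the arm size replacing the number of instrument values. Part 1 shows that Theorem 1 fails if $\nu(K)$ is replaced by any number below $2K-1$.

As in Corollary 2, these results can be applied within the strata of a discrete $L$. With a binary unmeasured confounder the selection curves are automatically monotone. Hence three individuals per arm identify the optimal regime once the direction of confounding is known.

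## 4. Large-cluster estimands

We now drop P3 and impose no smoothness. Our target is the effect of changing the supply by $k$ units, per unit changed,

$$
\tau_k=\frac{V(\kappa+k)-V(\kappa)}{k}.
$$

In particular, $\tau_{-1}$ is the mean effect of treatment for the last individual admitted.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\underline n=\min(n_0,n_1)$ and $1\le|k|\le\underline n/4$. If two laws satisfy P4 with the same signs and induce the same law of $\mathbf O_n$, then*

$$
|\tau_k-\tilde\tau_k|\le C\left(\frac1{\sqrt{\underline n}}+\frac{|k|}{\underline n}\right).
$$

As both arms grow, the identified set for $\tau_k$ shrinks to a point whenever $k=o(\underline n)$, uniformly over a nonparametric model.

This conclusion is false in the iid model of Section 2.3. There, if $s_0=1$, Condition P4 allows the mean of $Y^0$ just beyond the cutoff to be any number between the untreated mean and one. Under no unmeasured confounding, Sarvet et al. (2024) showed that large clusters recover the iid theory. Under hidden confounding, they identify strictly more.

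## 5. Inference

Suppose that we observe $N$ independent clusters, with cluster membership recorded.

### 5.1 Learning the optimal regime

Let $L$ be finitely valued and let the outcomes be binary. Allow $K_1$ cluster types with $K_2$ priority groups each, and put $K=K_1K_2$. The parameter $\vartheta$ consists of the law of $H$ and the laws of $(S,L,Y^0,Y^1)$ given $H$. It ranges over a product of simplices $\Theta$.

Let $p(\vartheta)$ be the probability vector of $\mathbf O_n$. Let $\hat\vartheta$ minimize the Euclidean distance between $p(\vartheta)$ and the empirical frequencies. For fixed $(n^*,\kappa^*)$, let $\hat G$ be an optimal regime under $\hat\vartheta$. Its regret is the optimal value minus its own value, both computed under $\vartheta$.

**Theorem 4.** *Suppose that $\min(n_0,n_1)\ge\nu(K)$.*

1. *There are constants $C,\gamma>0$ such that the expected regret of $\hat G$ is at most $CN^{-\gamma}$ for all $N$ and all $\vartheta\in\Theta$.*
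2. *For Lebesgue-almost every $\vartheta$, the plug-in estimates of the values (1) have error $O_P(N^{-1/2})$, uniformly over regimes.*

### 5.2 Estimating the value of a treatment unit

In large clusters a closed-form estimator is available. Let $\overline Y_a$ be the average outcome in arm $a$ of a cluster. Let $\mu_a$ and $\sigma_a^2$ be the mean and variance of a single outcome in that arm. Define the excess variance

$$
D_a=n_a\operatorname{Var}(\overline Y_a)-\sigma_a^2 .
$$

With $\hat\mu_a$ and $\hat D_a$ denoting the sample analogues, put

$$
\hat\tau=\left(\hat\mu_1+s_1\sqrt{\frac{n}{n_0}(\hat D_1)_+}\right)-\left(\hat\mu_0+s_0\sqrt{\frac{n}{n_1}(\hat D_0)_+}\right).
$$

**Proposition 2.** *Consider a fixed law that satisfies P4 and for which $u\mapsto\mathbb E[Y^a\mid U=u]$ is Lipschitz for $a=0,1$. Let $n,N\to\infty$, with $\kappa/n$ converging to a point of $(0,1)$. Then*

$$
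\hat\tau-\tau_{-1}=O_P(N^{-1/4}+n^{-1/2}).
$$

*If, for both arms, $\phi_a'$ is nonzero at the limit of $n_a/n$, then the error is $O_P(N^{-1/2}+n^{-1/2})$.*

Thus $\hat\tau$ estimates a regression discontinuity effect although neither the running variable nor the ranks are observed. Graham (2008) used excess variance in a related way to identify peer effects.

## 6. Illustration: Intensive Care Unit Admissions

Consider a hypothetical unit with six referrals and three beds each day. Each patient is severely ill with probability one half. Severe patients are admitted first, but severity is not recorded. The survival probabilities are as follows.

| | Not admitted | Admitted |
|---|---|---|
| Mild | 0.90 | 0.95 |
| Severe | 0.30 | 0.55 |

The average effect of admission is $0.15$. A binomial calculation shows that $5/32$ of the untreated are severe, and that $5/32$ of the treated are mild. Observed survival is therefore $0.6125$ among the admitted and $0.80625$ among the others. An analysis that assumes no unmeasured confounding reports an effect of about $-0.19$.

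The outcomes of two untreated patients on the same day have covariance $0.6^2\times23/1024\approx0.008$. By Proposition 1, this reveals the confounding. By Corollary 3, every two-group law with the same directions of selection that fits the observed distribution has the correct effect, $0.15$.

The example also shows the statistical cost. The covariance is detectable with on the order of a thousand clusters. The centered third-order product moment, which point identification uses, is only about $-0.0003$ and requires far more.

## 7. Future directions

Several questions remain open. Without monotonicity, we have placed the arm size needed for identification between $2K-1$ and $\nu(K)$, but we have not determined its order. We have not shown that the rate in Theorem 3 is optimal, and the exponent in Theorem 4 is not explicit. Recorded ranks and varying supplies should reduce the number of clusters that is needed, and efficient ways to use them would be valuable. Finally, waiting lists generate a cutoff that changes over time, and the present arguments may extend to that longitudinal setting.

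## Appendix A. Proofs of main results

Replacing $U$ by $1-U$ interchanges the arms, so we argue for $a=0$ and drop the arm subscript. Write $r=n_0$ and $T=T_0$. The density of $T$ is proportional to $t^r(1-t)^{\kappa-1}$. Its distribution function is therefore a polynomial,

$$
F(t)=\sum_{i=r+1}^{n}c_it^i,\qquad\text{with every }c_i\ne0 . \tag{2}
$$

### A.1 The random cutoff

**Proof of Lemma 1.** By exchangeability, we may condition on the event that the untreated set is $\{1,\dots,r\}$. This event has probability $1/\binom n\kappa$ given $H$. It occurs when $U_1,\dots,U_r$ all lie below $\min_{i>r}U_i$, and this minimum has density $\kappa(1-t)^{\kappa-1}$. By P1, the left side of the lemma equals

$$
\binom n\kappa\,\mathbb E\int_0^1\{t\phi^f_H(t)\}^j\,t^{r-j}\,\kappa(1-t)^{\kappa-1}\,dt=\mathbb E\big[\phi^f_H(T)^j\big]. \qquad\square
$$

**Proof of Proposition 1.** Suppose that $Y^0\perp\!\!\!\perp(H,U)\mid L$. Given $H$ and all $(L_i,U_i)$, the $Y_i^0$ are then independent, with laws that depend only on $L_i$. The allocation is a function of the $U_i$, so the observable independence follows.

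Conversely, assume the observable independence. For bounded functions $g$ and $w$, put

$$
b(l)=\mathbb E[w(Y_1)\mid L_1=l,\ A_1=A_2=0],\qquad f(l,y)=g(l)\{w(y)-b(l)\},
$$

where we take a bounded version of $b$. For $j=2$, the left side of Lemma 1 is zero. Hence, almost surely, $\phi^f_H(t)=0$ for almost every $t$, and so for every $t$ by continuity. Differentiating $t\phi^f_H(t)$ gives $\mathbb E[f(L,Y^0)\mid H,U]=0$. Since $g$ is arbitrary, $\mathbb E[w(Y^0)\mid H,U,L]=b(L)$. Since $w$ is arbitrary, the claim follows. $\square$

### A.2 Finitely many hidden levels

**Proof of Theorem 1.** Consider two laws that satisfy P1–P3 and induce the same observed law. Fix a bounded $f$, and write $\phi_H$ and $\tilde\phi_{\tilde H}$ for the two selection curves.

*Step 1: the form of the mixing law.* Given $H=h$, each value of $S$ corresponds to an interval of values of $U$. Because of the lottery, $\mathbb E[f(L,Y^0)\mid H=h,U]$ is constant on this interval. Thus $t\phi_h(t)$ is continuous, piecewise linear and zero at the origin. On each interval we have

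$$
\phi_h(t)=\alpha+\beta/t .
$$

We call this a *piece*, and call it *flat* if $\beta=0$. Each law has at most $K$ pieces in total. The first piece of every $\phi_h$ is flat, so each law has at most $K-1$ non-flat pieces.

Let $X$ be the set of values of the curves at the right endpoints of the pieces, for both laws together. Then $|X|\le2K$.

A flat piece contributes an atom at a point of $X$ to the law of $\phi_H(T)$. A non-flat piece is monotone, with inverse $t=\beta/(x-\alpha)$. It contributes a density on an interval with endpoints in $X$. By a change of variables, this density is a constant multiple of

$$
g_{\alpha\beta}(x)=(x-\alpha-\beta)^{\kappa-1}(x-\alpha)^{-n-1}.
$$

Let $\mathcal E$ be the span of these rational functions over the non-flat pieces of both laws. Its dimension is $d\le2K-2$.

Let $\mu$ be the law of $\phi_H(T)$ minus the law of $\tilde\phi_{\tilde H}(T)$. This is a compactly supported signed measure. On each component of $\mathbb R\setminus X$, it has a density that belongs to $\mathcal E$. By Lemma 1,

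$$
\int x^j\,d\mu(x)=0\qquad\text{for }0\le j\le r. \tag{3}
$$

*Step 2: a differential operator of small degree.* Choose a basis $g_1,\dots,g_d$ of $\mathcal E$ from among the $g_{\alpha\beta}$. Put $Q_j=(x-\alpha_j)(x-\alpha_j-\beta_j)$. Then $Q_jg_j'/g_j$ is a polynomial of degree at most one. By induction, $Q_j^ig_j^{(i)}/g_j$ is a polynomial of degree at most $i$. These degrees do not depend on $n$ or $\kappa$.

Define the operator $\mathcal D$ by a determinant with rows $i=0,\dots,d$:

$$
\mathcal Dy=\det\left[\ \frac{Q_1^dg_1^{(i)}}{g_1}\ \ \cdots\ \ \frac{Q_d^dg_d^{(i)}}{g_d}\ \ \ y^{(i)}\right]_{i=0}^{d}=\sum_{i=0}^dp_i\,y^{(i)} .
$$

If $d=0$, then $\mathcal D$ is the identity. The first $d$ entries of row $i$ are polynomials of degree at most $2d-i$. Hence $p_i$ is a polynomial with

$$
\deg p_i\le e+i,\qquad e=2d^2-\frac{d(d+1)}2=\frac{3d^2-d}2 .
$$

The operator annihilates $\mathcal E$. Its leading coefficient $p_d$ is a nonzero rational multiple of the Wronskian of $g_1,\dots,g_d$. These functions are analytic and linearly independent, so $p_d\ne0$. Finally, $d\le2K-2$ gives

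$$
e+2K(d+1)-1\le(6K^2-13K+7)+(4K^2-2K-1)=\nu(K)\le r. \tag{4}
$$

*Step 3: $\mathcal D\mu=0$ as a distribution.* The distribution $\mathcal D\mu$ vanishes off $X$. It has order at most $d$, because $\mu$ is a measure. It is therefore a linear combination of derivatives, of order at most $d$, of point masses at $X$.

For a polynomial $w$,

$$
\langle\mathcal D\mu,w\rangle=\int\sum_{i=0}^d(-1)^i(p_iw)^{(i)}\,d\mu ,
$$

and the integrand has degree at most $e+\deg w$. By (3) and (4), the integral vanishes whenever $\deg w\le2K(d+1)-1$. By Hermite interpolation, such polynomials can have arbitrary derivatives of orders $0,\dots,d$ at the points of $X$. Hence $\mathcal D\mu=0$.

*Step 4: $\mu=0$.* For a compactly supported distribution $\lambda$, let $C_\lambda(z)=\langle\lambda,(z-\cdot)^{-1}\rangle$ be its Cauchy transform. It satisfies

$$
C_{\lambda'}=C_\lambda',\qquad C_{x\lambda}=zC_\lambda-\langle\lambda,1\rangle .
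$$

Thus $\mathcal DC_\mu-C_{\mathcal D\mu}$ is a polynomial, and by Step 3 so is $\mathcal DC_\mu$. By (3), $C_\mu^{(i)}(z)=O(|z|^{-r-2-i})$ at infinity. It follows that $\mathcal DC_\mu=O(|z|^{e-r-2})$, which tends to zero. Therefore $\mathcal DC_\mu=0$.

On a disc in the upper half-plane where $p_d$ has no zero, the holomorphic solutions of $\mathcal Dy=0$ form a space of dimension $d$. This space is spanned by $g_1,\dots,g_d$. Hence $C_\mu$ agrees with a rational function on that disc. By analytic continuation, it does so on the whole complement of an interval that contains the support of $\mu$.

By Stieltjes inversion, $\mu$ has no mass away from the finitely many poles of this rational function. So $\mu$ is purely atomic, and by Step 1 it is supported on $X$. Since $|X|\le2K\le r+1$, equation (3) forces $\mu=0$.

*Step 5: recovering the endpoint.* Fix $x\notin X$. The indicator $t\mapsto\mathbf 1\{\phi_h(t)\le x\}$ changes only where a non-flat piece takes the value $x$. This happens at $t=\beta/(x-\alpha)$, and there the indicator jumps by $\operatorname{sgn}(\beta)$.

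Let $\pi_{\alpha\beta}(x)$ be the probability that $\phi_H$ has a piece with coefficients $(\alpha,\beta)$ that takes the value $x$. Integration by parts, with $F(0)=0$ and $F(1)=1$, gives

$$
\mathbb P\{\phi_H(T)\le x\}=\mathbb P\{\phi_H(1)\le x\}-\sum_{(\alpha,\beta):\,\beta\ne0}\operatorname{sgn}(\beta)\,\pi_{\alpha\beta}(x)\,F\!\left(\frac{\beta}{x-\alpha}\right). \tag{5}
$$

On a component of $\mathbb R\setminus X$, the first term on the right and all the $\pi_{\alpha\beta}$ are constant. The right side of (5) is then the restriction of a rational function. By (2), the limit of this rational function at infinity is the first term.

By Step 4, the two laws give the same left side. They therefore give the same rational function, and the same limit. Thus $\phi_H(1)$ and $\tilde\phi_{\tilde H}(1)$ have the same distribution function off $X$, and hence the same law.

In particular,

$$
\mathbb E\prod_{i\le n^*}f(L_i,Y_i^0)=\mathbb E\big[\phi_H(1)^{n^*}\big]
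$$

is identified for every bounded $f$. By exchangeability and polarization, so is $\mathbb E\prod_{i\le n^*}f_i(L_i,Y^0_i)$ for all bounded $f_1,\dots,f_{n^*}$. This proves part 1.

*Step 6: recovering the curve.* Suppose that $\kappa\ge2K-2$. We claim that the functions $F(\beta/(x-\alpha))$ that occur in (5) for the two laws are linearly independent. There are at most $2K-2$ of them. If a combination with coefficients $\lambda_{\alpha\beta}$ vanishes, then (2) and the uniqueness of partial fractions give

$$
\sum_\beta\lambda_{\alpha\beta}\,\beta^i=0\qquad\text{for each }\alpha\text{ and for }i=r+1,\dots,n .
$$

These are $\kappa$ consecutive powers of at most $\kappa$ distinct nonzero numbers. The Vandermonde determinant shows that all coefficients vanish, which proves the claim.

Equation (5) therefore identifies every $\pi_{\alpha\beta}(x)$ off $X$. For all but finitely many $t$,

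$$
\frac d{dt}\mathbb E[\phi_H(t)]=-\sum_{(\alpha,\beta):\,\beta\neq0}\frac{\beta}{t^2}\,\pi_{\alpha\beta}(\alpha+\beta/t).
$$

Together with $\mathbb E[\phi_H(1)]$, this identifies $t\,\mathbb E[\phi_H(t)]=\mathbb E[f(L,Y^0)\mathbf 1\{U\le t\}]$ for all $t$. This proves part 2. $\square$

**Proof of Corollary 1.** Part 1 of Theorem 1 identifies each term of (1), and also $\mathbb E[Y_i^a\mid\mathbf L]$. Maximizing (1) separately for each value of $\mathbf L$ gives the stated regime. Since $\nu(K)\ge2K-2$, part 2 applies to both arms. It identifies

$$
V(\kappa')=n\,\mathbb E\big[Y^1\eta(U)+Y^0\{1-\eta(U)\}\big],\qquad \eta(u)=\mathbb P\{\mathrm{Bin}(n-1,1-u)<\kappa'\}. \qquad\square
$$

**Proof of Corollary 2.** For $l$ in the support of $L$, condition on the observable event $L_1=\dots=L_n=l$. The individuals are then iid from stratum $l$, and P1–P3 hold. Theorem 1 identifies the law of $Y^a$ given $L=l$. Since individuals are iid and the law of $L$ is observed, (1) is identified. $\square$

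### A.3 Monotone selection

**Lemma 2.** *Let $\phi$ and $\tilde\phi$ be distinct bounded, continuous, nondecreasing functions on $(0,1]$. If $\phi(T)$ and $\tilde\phi(T)$ have the same first $j$ moments, then $\phi-\tilde\phi$ changes sign at least $j$ times.*

**Proof.** Suppose that there are only $i<j$ sign changes. Choose zeros $z_1<\dots<z_i$ of $\phi-\tilde\phi$ that divide $(0,1]$ into intervals on which its weak sign alternates. Let $R$ be a polynomial of degree $i+1$ with

$$
R'(x)=\prod_{l=1}^i\{x-\phi(z_l)\}.
$$

Let $t$ lie in the interval that follows exactly $l$ of these zeros. By monotonicity, both $\phi(t)$ and $\tilde\phi(t)$ lie between $\phi(z_l)$ and $\phi(z_{l+1})$, where the bounds are infinite at the two ends. Strictly between these bounds, $R'$ has sign $(-1)^{i-l}$.

Hence $R(\phi)-R(\tilde\phi)$ has one weak sign on $(0,1]$, and it is nonzero wherever $\phi\ne\tilde\phi$. Its mean at $T$ cannot vanish. This contradicts the equality of the first $j$ moments. $\square$

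**Proof of Theorem 2.** Apply Lemmas 1 and 2 to $s_0\phi$ and $s_0\tilde\phi$, with $j=r$. $\square$

**Proof of Corollary 3.** *Part 1.* Under P3, the function $t\{\phi(t)-\tilde\phi(t)\}$ is continuous, piecewise linear and zero at the origin. It has at most $2K-2$ interior knots. Its sign changes are those of its values at these knots and at $t=1$. There are thus at most $2K-2$ sign changes, and Theorem 2 gives identification when $r\ge2K-1$. If $K\geq 2$ and $\phi(1)=\tilde\phi(1)$, there are at most $2K-3$.

Now let $r\le2K-2$. Take no covariates, $Y^1\equiv0$, and a binary $Y^0$ whose group means are strictly monotone in the direction $s_0$. The group sizes and means range over an open subset of $\mathbb R^{2K-1}$, and distinct parameters give distinct curves.

The first $2K-2$ moments of $\phi(T)$ depend continuously on these parameters. By invariance of domain, two distinct parameters share these moments. By Lemma 1, they induce the same observed law, because the law of an exchangeable binary vector is determined by its product moments. By Lemma 2, the difference of their curves has at least $2K-2$ sign changes. Hence $\phi(1)\ne\tilde\phi(1)$.

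*Part 2.* The difference $\phi-\tilde\phi$ is a polynomial of degree less than $r$, so it cannot change sign $r$ times. Thus $\phi=\tilde\phi$, and $\mathbb E[Y^0\mid U=t]=\{t\phi(t)\}'$ is identified.

*Part 3.* Map $\Omega$ conformally onto the unit disc by a map $\chi$ with $\chi(1)=0$. Put $\rho=\max_{[0,1]}|\chi|<1$. By Theorem 2, $\phi-\tilde\phi$ has at least $r$ zeros in $[0,1]$. Jensen's formula gives $|\phi(1)-\tilde\phi(1)|\le2M\rho^r$. $\square$

### A.4 Large-cluster estimands

**Lemma 3.** *Under the conditions of Theorem 3, the difference $\Delta=\phi-\tilde\phi$ satisfies $\|\Delta(T)\|_p\le11p/r$ for every integer $p\ge2$.*

**Proof.** The variables $\phi(T)$ and $\tilde\phi(T)$ are comonotone. Hence $\|\Delta(T)\|_p$ equals the $p$-Wasserstein distance between their laws.

Write $\phi(T)=(1+\cos\omega)/2$, where the angle $\omega$ has a symmetric distribution, and define $\tilde\omega$ in the same way. Since $\cos j\omega$ is a polynomial of degree $j$ in $\cos\omega$, Lemma 1 shows that $\omega$ and $\tilde\omega$ have the same Fourier coefficients up to order $r$.

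Let $m=\lfloor r/p\rfloor+1$. Let $\xi$ be an independent variable on $[-\pi,\pi]$ with density proportional to $J(\xi)^{2p}$, where

$$
J(\xi)=\frac{\sin(m\xi/2)}{m\sin(\xi/2)}.
$$

This density is a trigonometric polynomial of degree $p(m-1)\le r$. Therefore $\omega+\xi$ and $\tilde\omega+\xi$ have the same law modulo $2\pi$. Adding $\xi$ changes $(1+\cos\omega)/2$ by at most $|\xi|/2$. The triangle inequality for the Wasserstein distance then gives $\|\Delta(T)\|_p\le\|\xi\|_p$.

We have $|J(\xi)|\le\min\{1,\pi/(m|\xi|)\}$ on $[-\pi,\pi]$, and $J(\xi)\ge2/\pi$ for $|\xi|\le\pi/m$. Consequently,

$$
\mathbb E|\xi|^p\le\frac{(\pi/m)^{p+1}\{(p+1)^{-1}+(p-1)^{-1}\}}{(\pi/m)(2/\pi)^{2p}}\le2\left(\frac{\pi^3}{4m}\right)^p .
$$

Thus $\|\xi\|_p\le11/m\le11p/r$. $\square$

**Proof of Theorem 3.** With supply $\kappa+k$, there are $r-k\le5r/4$ untreated individuals. By Lemma 1, their expected total outcome is $(r-k)\,\mathbb E[\phi(T)\ell(T)]$. Here $\ell$ is the density of $\mathrm{Beta}(r-k+1,\kappa+k)$ with respect to the law of $T$. Direct integration gives

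$$
\mathbb E[\ell(T)^2]=\frac{\Gamma(r+1-2k)\,\Gamma(r+1)}{\Gamma(r+1-k)^2}\cdot\frac{\Gamma(\kappa+2k)\,\Gamma(\kappa)}{\Gamma(\kappa+k)^2}.
$$

The logarithm of each factor is a second difference of $\log\Gamma$ with step $k$. All arguments are at least $\underline n/2\ge2$. In this range, $(\log\Gamma)''(x)\le x^{-1}+x^{-2}\le3/\underline n$. With $z=|k|/\sqrt{\underline n}$, we obtain $\mathbb E[\ell(T)^2]\le e^{6z^2}$.

Suppose that $z\le1$. Since $\mathbb E[\Delta(T)]=0$, the Cauchy–Schwarz inequality and Lemma 3 give

$$
|\mathbb E[\Delta(T)\ell(T)]|\le\|\Delta(T)\|_2\,(e^{6z^2}-1)^{1/2}\le Cz/r .
$$

Suppose instead that $z>1$, and put $p=\lceil6z^2\rceil$. Jensen's inequality under the density $\ell$ gives $\|\ell(T)\|_{p/(p-1)}\le(\mathbb E[\ell(T)^2])^{1/p}\le \exp(1)$. Hölder's inequality and Lemma 3 then give $|\mathbb E[\Delta(T)\ell(T)]|\le Cz^2/r$.

In both cases, the expected untreated totals under the two laws differ by at most a universal multiple of $z+z^2$. The same holds for the treated totals. The two laws share $V(\kappa)$, so dividing by $|k|$ proves the theorem. $\square$

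### A.5 Inference results

**Proof of Theorem 4.** Let $\theta(\vartheta)$ be the vector with entries $\mathbb E[Y_i^a\mathbf 1\{\mathbf L=\mathbf l\}]$ for the target cluster. Both $p$ and $\theta$ are polynomial maps on $\Theta$. By Theorem 1, $p(\vartheta)=p(\vartheta')$ implies $\theta(\vartheta)=\theta(\vartheta')$.

Every value (1) is linear in $\theta$, with coefficients in $[0,1]$. The error of each plug-in value is therefore at most $\|\theta(\hat\vartheta)-\theta(\vartheta)\|_1$, and the regret is at most twice this quantity. If $\hat p$ denotes the empirical frequencies, then

$$
\|p(\hat\vartheta)-p(\vartheta)\|\le2\|\hat p-p(\vartheta)\|,\qquad\mathbb E\|\hat p-p(\vartheta)\|^2\le1/N. \tag{6}
$$

We use two standard facts from Bochnak et al. (1998).

- If $u$ and $v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u=0$ implies $v=0$, then $|v|\le C|u|^c$ for some $C$ and some $c\in(0,1]$. This is the Łojasiewicz inequality.
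- For a semialgebraic function on a compact semialgebraic set $Z$, there is a closed semialgebraic $Z'\subset Z$ of lower dimension such that $Z\setminus Z'$ is a $C^1$ submanifold on which the function is $C^1$.

The first fact, applied on $\Theta\times\Theta$, gives $\|\theta(\vartheta)-\theta(\vartheta')\|_1\le C\|p(\vartheta)-p(\vartheta')\|^c$. Together with (6) and Jensen's inequality, this proves part 1 with $\gamma=c/2$.

For part 2, write $\theta=\Psi\circ p$, where $\Psi$ is semialgebraic on $Z=p(\Theta)$. Take $Z'$ from the second fact. The polynomial map $p$ has rank $\dim Z$ on a dense open subset of $\Theta$. Hence $p^{-1}(Z')$ has empty interior, and being semialgebraic it has measure zero. For every other $\vartheta$, the map $\Psi$ is Lipschitz on a neighborhood of $p(\vartheta)$ in $Z$. The result follows from (6). $\square$

**Proof of Proposition 2.** Put $t=r/n$ and $m(u)=\mathbb E[Y^0\mid U=u]$, so that $m(u)=\phi(u)+u\phi'(u)$. The function $\phi$ is Lipschitz, and $\phi'$ is Lipschitz away from zero. Hence

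$$
\phi(T)=\phi(t)+\phi'(t)(T-t)+O\big((T-t)^2\big).
$$

The Beta distribution satisfies $\mathbb E[T]=t+O(n^{-1})$, $\operatorname{Var}(T)=t(1-t)/n+O(n^{-2})$ and $\mathbb E[(T-t)^4]=O(n^{-2})$.

By Lemma 1, $\mu_0=\mathbb E[\phi(T)]$, and two untreated outcomes have covariance $\operatorname{Var}\{\phi(T)\}$. Thus $D_0=(r-1)\operatorname{Var}\{\phi(T)\}$, and

$$
\mu_0=\phi(t)+O(n^{-1}),\qquad\sqrt{nD_0/n_1}=t\,|\phi'(t)|+O(n^{-1/2}).
$$

By P4, it follows that $\mu_0+s_0\sqrt{nD_0/n_1}=m(t)+O(n^{-1/2})$. The priority quantile of the last individual admitted has the law of $T$. The mean of $Y^0$ for that individual is therefore also $m(t)+O(n^{-1/2})$.

It remains to bound the sampling error. Given the cutoff $T$, the untreated outcomes are bounded and iid with mean $\phi(T)$. So $\sqrt r\,(\overline Y_0-\mu_0)$ has a fourth moment that is bounded uniformly in $n$. Consequently, $\hat\mu_0-\mu_0$ and $\hat D_0-D_0$ are both $O_P(N^{-1/2})$.

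Taking square roots gives an error of order $N^{-1/4}$ in general. The error is of order $N^{-1/2}$ if $D_0$ stays away from zero, which is the case when $\phi'$ is nonzero at the limit of $t$. The same argument applies to the treated arm, and subtracting the two results completes the proof. $\square$
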